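# Beyond Observability: Minimax Bounds and a Least Squares Error Floor in Graph SLAM Calibration of Multiple Microphone Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous microphone arrays are commonly calibrated with a moving sound source by graph simultaneous localization and mapping (SLAM). Existing theory tells when the Fisher information matrix (FIM) is nonsingular. We ask what accuracy $K$ sound events can deliver under Gaussian noise of known covariance and level $\sigma$. The source stays in a compact convex workspace that avoids the outward extensions of the baselines from the reference array. Let $\Lambda$ bound from below a global version of the smallest FIM eigenvalue. For large $K$ and $\Lambda$ up to a constant multiple of $K$, every estimator has worst-case squared error at least of order $\min\{1,\sigma^2/\Lambda+\sigma^4K/\Lambda^2\}$. The information must therefore outgrow $\sqrt K$. An explicit estimator with no initial guess attains this order if the workspace is narrow, if $\Lambda$ is proportional to $K$, or if $\log K$ is at most a small multiple of $\sigma^{-2}$. When $\Lambda$ is proportional to $K$ and the array positions are interior to their prior set, its error is at most $1+\delta+O(\sigma)$ times the Cramér–Rao bound, for any chosen $\delta>0$ and uniformly in $K$. Graph SLAM does not have this property. For every such placement, almost every periodic route with at least six stops, and every small $\sigma$, its global minimizer over the workspace keeps a pose error of order $\sigma^2$ as $K\to\infty$.

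## I. INTRODUCTION

Several microphone arrays can localize sound together only after their positions, orientations, time offsets and clock drifts are known. One way to find these is to move a source through the room and to fit direction of arrival (DOA), time difference of arrival (TDOA) and odometry measurements by graph SLAM.

For a single array, observability of this fit was studied through the FIM in [1]. He et al. [2] treated multiple arrays. They gave rank conditions and found unobservable motions, such as motion along a line through an array. Wang et al. [3] added an initialization procedure and experiments, and noted that the rank analysis does not directly apply to noisy data. Further timing measurements were used in [4]. These works leave open whether an observable system can be calibrated accurately by recording for long enough, and whether graph SLAM will do it.

The difficulty is that each sound event brings three new unknowns, so this is an incidental parameter problem [5]. For independent observations, the curvature bias of least squares is known [6]–[8]. So is its removal for polynomial equations by Gaussian moment corrections [9]–[11]. A consistent and efficient estimator of camera motion, with noise in one image only, is given in [12]. A square-root threshold is known in linear regression with many weak instruments [13], [14]. We borrow from all of these ideas. None of these results covers the present model, in which odometry couples all source positions, the clocks drift, and polynomial elimination admits nonphysical solutions.

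We prove a minimax lower bound containing a term that the FIM does not predict. We then construct an estimator that matches it in three regimes, one of which includes routes arbitrarily close to unobservable ones. On well excited routes at low noise, the estimator nearly attains the Cramér–Rao bound (CRB) for every recording length. Finally, we show that at low noise graph SLAM is inconsistent on almost every periodic route with at least six stops, although these routes are observable. The proofs are in the Appendix.

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the Euclidean norm of vectors whose length grows with $K$, and $\|y\|_P^2=y^{\mathrm T}Py$. Positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on the fixed data $N,P,Q,\mathcal P,\Omega$ below and on whatever a statement declares fixed. They never depend on $K$, $\sigma$ or $\Lambda$.

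## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph SLAM for Multiple Microphone Arrays

We use the model of [2], with rotation matrices in place of Euler angles and with times multiplied by the speed of sound. There are $N\ge2$ arrays and $K\ge2$ events. Array 1 defines the frame and the clock. Array $i\ge2$ has position $p_i$, orientation $R_i\in SO(3)$, offset $a_i$, and drift $b_i$ accumulated over the recording. Put $t_k=k/K$ and
$$\varrho_i(s)=|s-p_i|-|s|,\qquad e_i(s)=\frac{s-p_i}{|s-p_i|}.$$
For source positions $s^1,\dots,s^K$, the ideal TDOA, DOA and odometry measurements are
$$T_i^k=\varrho_i(s^k)+a_i+b_it_k,\qquad d_i^k=R_i^{\mathrm T}e_i(s^k),\qquad u^k=s^{k+1}-s^k. \tag{1}$$

Let $z^k$ collect $(T_i^k,d_i^k)$ for $i=2,\dots,N$, and let $\theta$ collect the array parameters. A *scene* is $x=(\theta,s^1,\dots,s^K)$. With $g(x)=[z^1;u^1;\dots;u^{K-1};z^K]$, the data are
$$m=g(x)+\sigma W^{1/2}\varepsilon,\qquad W=\operatorname{diag}(P,Q,\dots,Q,P),\qquad \varepsilon\sim\mathcal N(0,I). \tag{2}$$
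The positive definite matrices $P,Q$ and the level $\sigma\in(0,1]$ are known. Since $P$ and $Q$ are arbitrary, $\sigma\le1$ is only a normalization.

**Standing assumption.** The vector $p=(p_2,\dots,p_N)$ lies in a known compact set $\mathcal P$. The source stays in a known compact convex set $\Omega$. Both sets have nonempty interior, and
$$|\varrho_i(s)|<|p_i|\qquad\text{for all } s\in\Omega,\ p\in\mathcal P,\ i\ge2. \tag{3}$$

Condition (3) keeps the source off the two rays that extend the segment $[0,p_i]$ outward. It holds, for example, if array 1 is on a wall of a convex room, the other arrays are anywhere in a thin layer along the walls away from array 1, and $\Omega$ is in the interior of the room.

Orientations and clocks are unrestricted, so $\theta\in\Theta=\mathcal P\times SO(3)^{N-1}\times\mathbb R^{2(N-1)}$. The graph SLAM estimate $\hat\theta_{\rm LS}$ is the array part of a global solution of
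$$\min_{x'\in\Theta\times\Omega^K}\|m-g(x')\|^2_{W^{-1}}. \tag{4}$$

### B. The FIM, Its Global Version, and Problem Statement

Let $G$ and $B$ be the Jacobians of $\bar g=W^{-1/2}g$ with respect to $\theta$, in orthonormal tangent coordinates, and with respect to the source positions. Let $\Pi$ be the orthogonal projector onto the range of $B$. After the source positions are eliminated, the FIM is $\mathcal I/\sigma^2$, where
$$\mathcal I=G^{\mathrm T}(I-\Pi)G .$$
The CRB for $\theta$ is $\sigma^2\mathcal I^{-1}$. Under (3), $B$ is injective, so observability in the sense of [2] means $\mathcal I\succ0$.

The FIM cannot see distant ambiguities, such as the mirror image of array 1 in the plane of a planar route. In the spirit of [15], we replace derivatives by difference quotients:
$$\kappa(x)=\inf_{x'}\frac{\|g(x')-g(x)\|_{W^{-1}}^2}{|\theta'-\theta|^2}. \tag{5}$$
Here $\theta'\in\Theta\setminus\{\theta\}$, and the competing source positions range over $\mathbb R^3\setminus\{p_2',\dots,p_N'\}$. Changing one offset shows that $\kappa\le CK$. If $p$ is interior to $\mathcal P$, letting $x'\to x$ shows that $\kappa\le\lambda_{\min}(\mathcal I)$.

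*Problem:* Determine the minimax risk
$$\mathcal R(K,\sigma,\Lambda)=\inf_{\hat\theta}\ \sup_{x\in\Theta\times\Omega^K:\ \kappa(x)\ge\Lambda}\mathbb E\min\{1,|\hat\theta-\theta|^2\}.$$
Decide also whether the CRB can be reached, and whether (4) reaches it.

## III. MAIN RESULTS

### A. An Optimal Estimator

We first eliminate the source positions. For a candidate $\theta$, a time $t$ and any $(T_i,d_i)\in\mathbb R^4$, define
$$\rho_i=T_i-a_i-b_it,\qquad q_i=-\rho_i-p_i^{\mathrm T}R_id_i,\qquad \ell_i=\rho_i+|p_i|,$$
$$\pi_i=q_ip_i+\tfrac12(|p_i|^2-\rho_i^2)R_id_i .$$

**Proposition 1.** If $(T_i,d_i)$ is produced by $\theta$ and a source $s$ satisfying (3), then $q_i>0$, $\ell_i>0$ and $s=\pi_i/q_i$. Conversely, if $|d_i|=1$, $q_i>0$ and $\ell_i>0$, then the source $S_i=\pi_i/q_i$ produces $(T_i,d_i)$, and $|S_i-p_i|\ge\ell_i/2$.

We call $q_i$ and $\ell_i$ *margins*. By compactness, the margins of ideal data at the true $\theta$ lie in a known interval $[\mu,\bar\mu]$ with $\mu>0$. Let $\bar p$ be the largest $|p_i|$ on $\mathcal P$, and put
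$$\omega=\max_{i,\ p\in\mathcal P,\ s,s'\in\Omega}\big(|\varrho_i(s)-\varrho_i(s')|+\bar p\,|e_i(s)-e_i(s')|\big).$$
The workspace is *narrow* if $\omega<\mu$. Every sufficiently small ball in $\Omega$ is narrow. This condition does not involve $K$ or $\sigma$. We consider three regimes:

- **(R1)** The workspace is narrow.
- **(R2)** $\Lambda\ge\alpha K$ for a fixed $\alpha>0$.
- **(R3)** $K\le\exp(c_*/\sigma^2)$ for a sufficiently small constant $c_*>0$.

The estimator has three ingredients.

*1) A polynomial cost.* Let $r(\theta,m)$ be the vector with components
$$\begin{aligned}&|d_i^k|^2-1 &&(i\ge2),\\ &q_2^k\pi_i^k-q_i^k\pi_2^k &&(i\ge3),\\ &q_2^k\pi_2^{k+1}-q_2^{k+1}\pi_2^k-q_2^kq_2^{k+1}u^k &&(k<K),\end{aligned}\tag{6}$$
where $T,d,u$ are read from $m$. It vanishes on ideal data at the true $\theta$. Fix an integer $L\ge0$ and a large constant $\beta$, and set
$$D=\frac{\partial r}{\partial m}W^{1/2},\qquad \Sigma=DD^{\mathrm T},\qquad A=\frac1\beta\sum_{j=0}^L\Big(I-\frac\Sigma\beta\Big)^j,\qquad F=r^{\mathrm T}Ar .$$
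This is Sampson's cost [16], with $\Sigma^{-1}$ replaced by a banded polynomial matrix.

*2) Exact removal of noise bias.* For a polynomial $f$ in $m$, define the finite sum
$$\mathcal Hf=\sum_{j\ge0}\frac1{j!}\Big(-\frac{\sigma^2}2\operatorname{tr}(W\nabla_m^2)\Big)^jf .$$
Then $\mathbb E\,\mathcal Hf(m)=f(g(x))$, as in [9]–[11].

*3) A screen against nonphysical solutions.* Put $\nu=(\mu-\omega)/4$ in (R1) and $\nu=\mu/4$ otherwise. For a small constant $\eta>0$, let
$$\phi(y)=\Big(\frac{\bar\mu-y}{\bar\mu-\mu+\nu}\Big)^{2j},\qquad \Phi(\theta,m)=\sum_{i,k}\big(\phi(q_i^k)+\phi(\ell_i^k)\big),$$
where $j$ is chosen so that $\phi\le\eta/(2N)$ on $[\mu,\bar\mu]$. Note that $\phi\ge0$ everywhere and $\phi\ge1$ on $(-\infty,\mu-\nu]$.

Let $\tilde a_i+\tilde b_it$ be the ordinary least squares line through the measured points $(t_k,T_i^k)$. For a large constant $C_0$, define
$$\mathcal C=\big\{\theta'\in\Theta:\ |(a_i',b_i')-(\tilde a_i,\tilde b_i)|\le C_0\ \text{for all } i,\ \ \mathcal H\Phi(\theta',m)\le2\eta K\big\}.$$
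In (R3), replace the last condition by the requirement that all margins computed from $(\theta',m)$ be at least $3\mu/4$. The estimator is
$$\hat\theta\in\arg\min_{\theta'\in\mathcal C}\mathcal HF(\theta',m), \tag{7}$$
with an arbitrary value if $\mathcal C$ is empty. The constants $C_0,\beta,\eta$ are specified in the Appendix.

No initial guess is used. The cost in (7) is a polynomial whose degree and number of variables do not depend on $K$. Its coefficients take $O(K)$ operations to compute.

**Theorem 1.** There are constants $K_0,c_0,c>0$ such that, for $K\ge K_0$, $0<\sigma\le1$ and $0<\Lambda\le c_0K$,
$$\mathcal R(K,\sigma,\Lambda)\ \ge\ c\min\Big\{1,\ \frac{\sigma^2}\Lambda+\frac{\sigma^4K}{\Lambda^2}\Big\}.$$
In each of (R1)–(R3) this order is exact. For any fixed $L$, the estimator (7) satisfies
$$\mathbb E\min\{1,|\hat\theta-\theta|^2\}\ \le\ C\min\Big\{1,\ \frac{\sigma^2}\Lambda+\frac{\sigma^4K}{\Lambda^2}\Big\}$$
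on every scene with $\kappa\ge\Lambda$.

The term $\sigma^2/\Lambda$ is the one suggested by the FIM. The other term dominates once $\Lambda<\sigma^2K$. At fixed $\sigma$, uniformly consistent calibration requires $\Lambda/\sqrt K\to\infty$ in every workspace. In a narrow workspace this condition is also sufficient.

For well excited scenes we can identify the constant as well.

**Theorem 2.** Fix $\alpha,\delta>0$. For a suitable fixed $L$, the estimator (7) for (R2) satisfies
$$\mathbb E\min\{1,|\hat\theta-\theta|^2\}\le(1+\delta+C\sigma)\,\sigma^2\operatorname{tr}(\mathcal I^{-1})$$
for all $K\ge2$, all $\sigma\in(0,1]$, and all scenes with $\kappa\ge\alpha K$ and $\operatorname{dist}(p,\partial\mathcal P)\ge\alpha$.

### B. Observable Cases in Which Calibration Fails

We use two families of routes. A *periodic route* visits stops $y_1,\dots,y_n\in\Omega$ cyclically.

For the second family, fix $\theta^0$ with positions interior to $\mathcal P$, and a line $\mathcal L$ that meets the interior of $\Omega$ and misses all $N$ arrays. Fix distinct interior points $y_1,y_2,y_3$ on $\mathcal L$, and an orthonormal basis $\mathbf j_0,\mathbf j_1,\mathbf j_2$ with $\mathbf j_0$ along $\mathcal L$. A *wobbling route* of amplitude $h$ repeats the lap
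$$y_2,\quad y_3,\quad y_1,\quad y_1\pm h\mathbf j_1,\quad y_1,\quad y_1\pm h\mathbf j_2,\quad y_1 .$$
The signs are arbitrary and may change between laps. Events left over after the last full lap occur at $y_1$.

Let $\theta^\vartheta$ be obtained from $\theta^0$ by turning array 2 rigidly about $\mathcal L$ through an angle $\vartheta\in[0,\vartheta_0]$. Here $\vartheta_0\in(0,1]$ is small enough that the positions stay interior to $\mathcal P$. A *wobbling scene* consists of some $\theta^\vartheta$ and a wobbling route.

**Proposition 2.**

(i) Fix the array poses and $n\ge6$. For almost every $(y_1,\dots,y_n)\in\Omega^n$ there is $\alpha>0$ such that the periodic route has $\kappa\ge\alpha K$ for all large $K$.

(ii) There are $K_0,h_0,c_1>0$ such that, for $K\ge K_0$ and $0<h\le h_0$, every wobbling scene lies in $\Theta\times\Omega^K$ and has $\kappa\ge c_1Kh^2$.

Both families are therefore observable. The next result limits every estimator.

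**Theorem 3.** For $K\ge K_0$, $0<h\le h_0$ and $0<\sigma\le1$, every estimator satisfies
$$\sup\ \mathbb E\min\{1,|\hat\theta-\theta|^2\}\ \ge\ c\min\Big\{1,\ \frac{\sigma^2}{Kh^2}+\frac{\sigma^4}{Kh^4}\Big\},$$
where the supremum is over the wobbling scenes of amplitude $h$.

The last result concerns graph SLAM alone, on routes where the information grows linearly.

**Theorem 4.** Fix array poses with $p$ interior to $\mathcal P$, and fix $n\ge6$. For almost every periodic route with $n$ stops there are $c,C,\sigma_0>0$ with the following property. For all clock parameters, all $\sigma\le\sigma_0$ and all $K$, with probability at least $1-C/(\sigma^2K)$, every global solution of (4) satisfies
$$c\sigma^2\ \le\ |(\hat p_{\rm LS},\hat R_{\rm LS})-(p,R)|\ \le\ |\hat\theta_{\rm LS}-\theta|\ \le\ C\sigma^2 .$$

## IV. ILLUSTRATIVE CASES

The following statements are consequences of the theorems, not simulations.

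### A. Repeated Laps

Let the source repeat a generic lap with six stops, at a fixed small noise level and a fixed emission rate. By Proposition 2 and Theorem 1, the estimator (7) recovers poses and offsets at rate $K^{-1/2}$, and drifts per second at rate $K^{-3/2}$. It does not use the periodicity.

By Theorem 4, the pose error of graph SLAM stays of order $\sigma^2$ once $K\gg\sigma^{-2}$. The ratio of its mean squared error to the trace of the CRB then grows at least like $\sigma^2K$. Since this concerns the global minimizer, solving (4) more accurately cannot remove the error.

### B. Nearly Straight Motion

Take a wobbling route with $h=h_0K^{-\gamma}$, $\gamma>0$, and fixed $\sigma$. Differentiating in $\vartheta$ gives $\lambda_{\min}(\mathcal I)\le CKh^2$. By Proposition 2, both $\kappa$ and $\lambda_{\min}(\mathcal I)$ are then of order $K^{1-2\gamma}$. The CRB tends to zero for every $\gamma<1/2$.

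For $1/4\le\gamma<1/2$, Theorem 3 shows that no estimator is uniformly consistent on these scenes. For $\gamma<1/4$ in a narrow workspace, (7) is uniformly consistent.

## V. CONCLUSION

Under the standing assumption, a nonsingular and growing FIM does not guarantee that microphone arrays can be calibrated. Uniform consistency requires information that outgrows $\sqrt K$, and in (R1)–(R3) the best possible error is given by Theorem 1. On well excited routes at low noise the CRB is nearly attainable, but graph SLAM has an error floor on generic periodic routes.

The upper bound remains open when the workspace is not narrow, the information is sublinear, and the recording is longer than (R3) allows. The estimator also needs Gaussian noise of known covariance, and we make no claim about the practical cost of minimizing its polynomial.

## APPENDIX

### Proof of Proposition 1

Drop the index $i$ and write $e=Rd$. If $s=p+\lambda e$ with $\lambda>0$ produces the data, then $|s|=\lambda-\rho$. Squaring gives
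$$2\lambda q=|p|^2-\rho^2. \tag{8}$$
By (3), $|\rho|<|p|$. Hence $q>0$, $\ell>0$ and $s=\pi/q$.

Conversely, we have $0<q\le|p|-\rho$. The number $\lambda$ defined by (8) therefore satisfies $\lambda=(|p|-\rho)\ell/(2q)\ge\ell/2$. By (8), $S=p+\lambda e$ has $|S|^2=(\lambda-\rho)^2$. Finally, $\lambda-\rho=|p+\rho e|^2/(2q)\ge0$, so $|S-p|-|S|=\rho$. ∎

In particular, for fixed $\theta$, a source in $\Omega$ is a uniformly Lipschitz smooth function of its ideal measurements. Thus $cI\preceq B^{\mathrm T}B\preceq CI$.

### Conventions and two lemmas

Adding an affine function of time to a TDOA sequence only translates the corresponding clock parameters in (4), (5) and (7). We therefore take the true clock parameters to be zero. Then $m^\circ=g(x)$ has bounded entries.

The symbol $\zeta$ denotes a random variable, changing between occurrences, each of whose absolute moments is bounded by a constant. Call $f=\sum_{k=1}^Kf_k$ *local* if each $f_k$ is a polynomial of bounded degree, with bounded coefficients, in the measurements within a bounded number of steps of $k$. Expand $F$ and $\Phi$ in monomials of $(\theta',|p_2'|,\dots,|p_N'|)$. There are boundedly many monomials, and their coefficients are local.

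**Lemma 1.** If $f$ is local, then
$$\mathcal Hf(m)=f(m^\circ)+\sigma\nabla f(m^\circ)^{\mathrm T}W^{1/2}\varepsilon+\sigma^2\sqrt K\,\zeta,$$
and the middle term is of the form $\sigma\sqrt K\,\zeta$.

*Proof.* Write $f(m)=\sum_J\sigma^{|J|}c_J\varepsilon^J$ over multi-indices $J$. By locality, at most $CK$ coefficients with $J\ne0$ are nonzero, and each is bounded. The operator $\mathcal H$ replaces $\varepsilon^J$ by the Hermite polynomial $\mathrm{He}_J(\varepsilon)$. These polynomials are orthogonal. So the part with $|J|=1$ has second moment at most $C\sigma^2K$, and the part with $|J|\ge2$ has second moment at most $C\sigma^4K$. For Gaussian polynomials of bounded degree, every finite $L^j$ norm is at most a dimension-free constant times the $L^2$ norm [17, Ch. 5]. ∎

Since $\varrho_i$ is bounded, the line fit satisfies $|(\tilde a_i,\tilde b_i)|\le C_0-2+\sigma\zeta/\sqrt K$ for a suitable constant $C_0$. Fix this $C_0$. Let $\Theta_0$ be the compact set of $\theta'\in\Theta$ with all $|(a_i',b_i')|\le2C_0$.

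On $\Theta_0$, the matrix $\Sigma(\theta',m^\circ)$ is banded with bounded entries. Choose $\beta$ so that $\Sigma(\theta',m^\circ)\preceq\beta I$ there, for all scenes. Then
$$F(\theta',m^\circ)\ge\beta^{-1}\|r(\theta',m^\circ)\|^2\qquad(\theta'\in\Theta_0). \tag{9}$$

**Lemma 2.** Suppose $\kappa\ge\Lambda$. In each regime, for sufficiently small $\eta$, there is an event $\mathcal E$ on which $\theta\in\mathcal C\subset\Theta_0$ and
$$\kappa|\theta'-\theta|^2\le C\|r(\theta',m^\circ)\|^2\qquad\text{for all }\theta'\in\mathcal C. \tag{10}$$
Its complement has probability at most $C\sigma^4/K^2$ in (R1) and (R2), and at most $C\sigma^2/K$ in (R3).

*Proof.* Fix $\theta'\in\Theta_0$. Call $k$ *bad* if some margin of event $k$, computed from $(\theta',m^\circ)$, is below $\nu$. Let $n_b$ be the number of bad events.

We build a competitor in (5). At a bad event choose any point of $\Omega$, and at a good event choose $S_2^k$. All these points are bounded. At good events, the vectors $S_i^k-S_2^k$ and $S_2^{k+1}-S_2^k-u^k$ are components of (6) divided by numbers that are at least $\nu^2$.

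By Proposition 1, $S_i^k$ reproduces the data of array $i$ and has distance at least $\nu/2$ from $p_i'$. Range differences are 2-Lipschitz, and $\big|y'/|y'|-y/|y|\big|\le2|y'-y|/|y|$. So replacing $S_i^k$ by $S_2^k$ changes those data by at most $C|S_i^k-S_2^k|$. If $S_2^k$ coincides with an array position, perturb it and pass to the limit in this bound. Each bad event, with its adjacent odometry, adds at most a constant to the squared misfit. Hence
$$\kappa|\theta'-\theta|^2\le C_1\big(\|r(\theta',m^\circ)\|^2+n_b\big). \tag{11}$$

The margins are Lipschitz in $\theta'$ and are at least $\mu$ at $\theta$. So $n_b>0$ implies $|\theta'-\theta|\ge c_2$. Neither $C_1$ nor $c_2$ depends on $\eta$.

In (R1) and (R2), let $\mathcal E$ be the event that all $|(\tilde a_i,\tilde b_i)|\le C_0-1$ and
$$\sup_{\theta'\in\Theta_0}|\mathcal H\Phi(\theta',m)-\Phi(\theta',m^\circ)|\le\eta K/2 .$$
Lemma 1 and Markov's inequality for fourth moments give $\mathbb P(\mathcal E^c)\le C\sigma^4/K^2$. Since $\Phi(\theta,m^\circ)\le\eta K$, we have $\theta\in\mathcal C\subset\Theta_0$ on $\mathcal E$. Also, for each $\theta'\in\mathcal C$, at most $3\eta K$ events have a noise-free margin at most $\mu-\nu$.

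In (R2), choose $\eta\le\alpha c_2^2/(6C_1)$. Then $C_1n_b\le\kappa|\theta'-\theta|^2/2$, and (11) gives (10).

In (R1), suppose that $k_0$ is bad. Between events $k_0$ and $k$, a given margin changes by at most $\omega+2C_0|t_k-t_{k_0}|$. So every $k$ with $|t_k-t_{k_0}|\le\nu/(2C_0)$ has a margin below $\omega+2\nu<\mu-\nu$. There are at least $K\min\{1,\nu/(2C_0)\}$ such events. If $3\eta$ is below this minimum, no $\theta'\in\mathcal C$ has a bad event, and (10) follows.

In (R3), let $\mathcal E$ require the same bound on the line fits, and that every entry of $m-m^\circ$ be smaller in modulus than a small constant. The margins are affine in $m$ with bounded slopes, so they then change by at most $\mu/4$. Thus $\theta\in\mathcal C\subset\Theta_0$, and $n_b=0$ on $\mathcal C$. The failure probability is at most $C\sigma^4/K^2+CKe^{-c_3/\sigma^2}$. This is at most $C\sigma^2/K$ if $c_*\le c_3/4$. ∎

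### Proof of Theorem 1

For the lower bound, put $c_0=c_1h_0^2$ and $h^2=\Lambda/(c_1K)$. Then apply Proposition 2(ii) and Theorem 3, which are proved below independently.

For the upper bound, apply Lemma 1 to the coefficients of $F$. Uniformly on $\Theta_0$,
$$\mathcal HF(\theta',m)=F(\theta',m^\circ)+\sigma F_1(\theta')+F_2(\theta'),\qquad |F_2(\theta')-F_2(\theta)|\le\sigma^2\sqrt K\,\zeta\,|\theta'-\theta| .$$
Here $F_1=r^{\mathrm T}(2A\dot r+\dot Ar)$, evaluated at $(\theta',m^\circ)$. A dot denotes the derivative in $m$ along $W^{1/2}\varepsilon$.

We bound $F_1$ by the residual itself. Write $2A\dot r+\dot Ar=M(\theta')\varepsilon$. The matrix $M(\theta')$ is a polynomial in $\theta'$ with boundedly many matrix coefficients $M_j$. Each is banded and has bounded operator norm. Likewise $r(\theta',m^\circ)$ is a polynomial in $\theta'$, so its values lie in a deterministic subspace of bounded dimension. If $\Pi_0$ projects onto this subspace, then for all $\theta'\in\Theta_0$,
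$$|F_1(\theta')|\le C\|r(\theta',m^\circ)\|\sum_j\|\Pi_0M_j\varepsilon\|=\zeta\,\|r(\theta',m^\circ)\| .$$

On $\mathcal E$ we have $\mathcal HF(\hat\theta,m)\le\mathcal HF(\theta,m)$, and $r(\theta,m^\circ)=0$. With $y=\|r(\hat\theta,m^\circ)\|$, inequality (9) gives
$$y^2\le\sigma\zeta y+\sigma^2\sqrt K\,\zeta\,|\hat\theta-\theta| .$$
By (10), $|\hat\theta-\theta|\le Cy/\sqrt\kappa$. Hence $y\le\zeta(\sigma+\sigma^2\sqrt{K/\kappa})$, and
$$|\hat\theta-\theta|\le\zeta\Big(\frac\sigma{\sqrt\kappa}+\frac{\sigma^2\sqrt K}\kappa\Big)\qquad\text{on }\mathcal E. \tag{12}$$
Square and take expectations. The complement of $\mathcal E$ contributes at most $C\sigma^2/K\le C\sigma^2/\kappa$. ∎

### Proof of Theorem 2

All matrices are evaluated at $(\theta,m^\circ)$. Use exponential coordinates $v$ about $\theta$, scaled to be isometric at $v=0$. Then $|\theta(v)-\theta|\le|v|\le C|\theta(v)-\theta|$ near zero. Let $\Gamma=\partial r/\partial v$.

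*Step 1: the residual retains all the information.* The map $(T_i,d_i)\mapsto(|d_i|^2-1,S_i)$ has an invertible differential. Indeed, moving the source changes $S_i$ arbitrarily and keeps $|d_i|=1$, while scaling $d_i$ changes the first component. The inverse is bounded by compactness.

Since $r=0$ at this point, its differential is that of
$$|d_i^k|^2-1,\qquad S_i^k-S_2^k,\qquad S_2^{k+1}-S_2^k-u^k,$$
up to row factors bounded above and below. Any variation of these quantities can be realized by holding every $S_2^k$ fixed and varying the $|d_i^k|^2$, the other $S_i^k$, and the $u^k$. So $D$ has a bounded right inverse. Hence $\Sigma\succeq\beta(1-\gamma)I$ for a constant $\gamma\in(0,1)$ independent of $L$.

The vector $r$ has $4(N-1)K-3$ entries and $m$ has $4(N-1)K+3K-3$, so $\dim\ker D=3K$. Differentiating $r(\theta,g(x))=0$ gives $DB=0$ and $\Gamma=-DG$. Thus $\ker D$ is the range of $B$, so $D^{\mathrm T}\Sigma^{-1}D=I-\Pi$ and $\Gamma^{\mathrm T}\Sigma^{-1}\Gamma=\mathcal I$.

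Now $A=\big(I-(I-\Sigma/\beta)^{L+1}\big)\Sigma^{-1}$. Choose $L$ with $(1-\gamma^{L+1})^{-1}\le1+\delta$. Then
$$A\Sigma A\preceq A,\qquad \Gamma^{\mathrm T}A\Gamma\succeq\frac{\mathcal I}{1+\delta}\succeq\frac{\alpha K}{1+\delta}I. \tag{13}$$

*Step 2: expansion of the estimator.* On $\mathcal E$, the clock and screening constraints have slack at least $1$ and $\eta K/2$ at $\theta$. The function $\Phi(\cdot,m^\circ)$ is $CK$-Lipschitz, and $\operatorname{dist}(p,\partial\mathcal P)\ge\alpha$. By the uniform bound defining $\mathcal E$, the set $\mathcal C$ therefore contains a neighborhood of $\theta$ of fixed radius.

By (12), $|\hat\theta-\theta|\le\sigma\zeta/\sqrt K$ on $\mathcal E$. Outside an event of probability $C\sigma^4/K^2$, the coordinate $\hat v$ of $\hat\theta$ is thus a stationary point of $\hat F(v)=\mathcal HF(\theta(v),m)$. Lemma 1 gives, uniformly near zero,
$$\nabla\hat F(0)=2\sigma\Gamma^{\mathrm T}AD\varepsilon+O(\sigma^2\sqrt K\zeta),\qquad \nabla^2\hat F(v)=2\Gamma^{\mathrm T}A\Gamma+O(K|v|+\sigma\sqrt K\zeta).$$
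Consequently
$$\hat v=-\sigma(\Gamma^{\mathrm T}A\Gamma)^{-1}\Gamma^{\mathrm T}AD\varepsilon+O(\sigma^2\zeta/\sqrt K).$$
By (13), the first term has covariance at most $(1+\delta)\sigma^2\mathcal I^{-1}$. The risk is therefore at most
$$\Big(\sqrt{(1+\delta)\sigma^2\operatorname{tr}\mathcal I^{-1}}+C\sigma^2/\sqrt K\Big)^2+C\sigma^4/K^2 .$$
Since $\mathcal I\preceq CKI$, we have $\operatorname{tr}\mathcal I^{-1}\ge c/K$, and the claim follows. ∎

### Proof of Proposition 2

We use quantitative forms of two standard devices: linear camera resection [18] and the squaring of pseudorange equations [19]. Set $h=1$ in case (i). In case (ii), take $h_0\le1$ small enough that the routes stay in $\Omega$.

*Reduction to one lap.* Let $x'$ be a competitor in (5). Write $\Delta_{\rm pose},\Delta a,\Delta b$ for the parts of $\theta'-\theta$. For a full lap starting at time $t$, put $o_i=\Delta a_i+\Delta b_it$. Let $E$ be the norm of the measurement misfit within the lap, after each clock discrepancy $\Delta a_i+\Delta b_it_k$ is replaced by $o_i$. We claim that
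$$|o|+h|\Delta_{\rm pose}|\le CE. \tag{14}$$
For large $K$, summing over the laps gives
$$\sum E^2\le C\|g(x')-g(x)\|^2+C|\Delta b|^2/K,\qquad \sum|o|^2\ge cK(|\Delta a|^2+|\Delta b|^2).$$
The term $C|\Delta b|^2/K$ is absorbed when $K$ exceeds a constant independent of $h$. So (14) implies the proposition.

Poses and range differences are bounded, so $|o|\le E+C$. It therefore suffices to prove (14) when $E$ is below a small constant.

By odometry, each true position $y$ in the lap has competitor $y-w+O(E)$, with a common vector $w$. In both cases below, two stops have DOAs at array 2 that differ by a fixed amount. This bounds $w$. Fix $i$ and put
$$X(y)=R_i^{\mathrm T}(y-p_i),\qquad X'(y)=R_i'^{\mathrm T}(y-w-p_i').$$
At each stop, the DOA gives
$$X'(y)=\lambda_yX(y)+O(E),\qquad 0\le\lambda_y\le C. \tag{15}$$
At any stop where $X'(y)=X(y)+O(E)$, the TDOA gives $|y-w|=|y|+o_i+O(E)$. Squaring yields
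$$|w|^2-o_i^2-2w^{\mathrm T}y-2o_i|y|=O(E). \tag{16}$$

*Case (i).* Almost every route has the following two properties.

First, every affine map $X''$ with $X''(y_k)\times X(y_k)=0$ for all $k$ is a multiple of $X$. This is a polynomial rank condition, so one example suffices. Let the $X(y_k)$ include $(\pm1,0,0)$, $(0,\pm1,0)$, $(0,0,1)$ and $(1,1,1)$. In these coordinates, the first four points force the translation part to vanish. The linear part is then diagonal, and the last point makes it scalar.

Second, the vectors $(1,y_k,|y_k|)$ span $\mathbb R^5$. This holds almost everywhere because their five component functions are analytic and linearly independent on the connected set $\mathbb R^3\setminus\{0\}$.

The first property and (15) give $X'=\lambda X+O(E)$. Both maps are isometries and $\lambda_y\ge0$, so $\lambda=1+O(E)$. The second property and (16) then give $w=O(E)$ and $o_i=O(E)$. This proves (14).

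*Case (ii).* The vectors $X(y_1),X(y_2),X(y_3)$ span a plane. Up to scale, their only linear relation is the affine relation among $y_1,y_2,y_3$, whose coefficients are all nonzero. The vectors $X'(y_j)$ satisfy the same relation. So the three factors in (15) agree up to $O(E)$. They equal $1+O(E)$ because $X'$ is an isometry.

The function $|y|$ is strictly convex along $\mathcal L$, since $\mathcal L$ misses the origin. Hence (16) at the three stops gives
$$o_i=O(E),\qquad w^{\mathrm T}\mathbf j_0=O(E),\qquad |w|^2-2w^{\mathrm T}y_1=O(E).$$

Let $Y=R_i'^{\mathrm T}-R_i^{\mathrm T}$ and $d=X(y_1)/|X(y_1)|$. We already have $Y\mathbf j_0=O(E)$. At $y=y_1\pm h\mathbf j_l$, we have $X'(y)-X(y)=\pm hY\mathbf j_l+O(E)$, and the direction of $X(y)$ is $d+O(h)$. Thus (15) gives
$$|(I-dd^{\mathrm T})Y|\le C(E/h+h|Y|).$$
The difference of two rotations has singular values of the form $(\varsigma,\varsigma,0)$. Its distance from every matrix of rank at most one is therefore at least $|Y|/\sqrt2$. For small $h_0$ we obtain $|Y|\le CE/h$.

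It follows that $X'=X+O(E)$ at the wobbling stops too. There (16) gives $h\,w^{\mathrm T}\mathbf j_l=O(E)$ for $l=1,2$, so $|w|\le CE/h$. Finally, $X'(y_1)=X(y_1)+O(E)$ gives $|p_i'-p_i|\le CE/h$. All constants are uniform in $\vartheta$ and in the signs. This proves (14). ∎

### Proof of Theorem 3

Draw all signs independently and uniformly, and let $\mathbb P_\vartheta$ be the resulting law of $m$. Measurements of sources on $\mathcal L$ do not depend on $\vartheta$. The parameter and the signs enter only through the groups $(u^{k-1},z^k,u^k)$ at wobbling events. These groups are disjoint and independent, and there are at most $K$ of them.

Whiten one group and subtract its mean at $h=0$, which does not depend on $\vartheta$. The result is standard Gaussian noise plus $f(\vartheta,\pm h)/\sigma$, where $f$ is smooth and $f(\vartheta,0)=0$. Write these two means as $U\pm V$. With primes denoting derivatives in $\vartheta$,
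$$|U'|\le Ch^2/\sigma,\qquad |V|+|V'|\le Ch/\sigma .$$
Revealing the sign can only increase Fisher information. So the group carries information at most $Ch^2/\sigma^2$ about $\vartheta$.

There is a better bound for $h\le\sigma$. Let $Y$ be the observation minus $U$. The density is proportional to $\exp(-|Y|^2/2-|V|^2/2)\cosh(V^{\mathrm T}Y)$, so the score is
$$U'^{\mathrm T}Y-V^{\mathrm T}V'+\tanh(V^{\mathrm T}Y)\,(V'^{\mathrm T}Y-V^{\mathrm T}U').$$
Here $|V|\le C$, and $Y$ has bounded moments. Since $|\tanh y|\le\min\{1,|y|\}$, the score is at most $C(|U'|+|V||V'|)(1+|Y|^2)$ in modulus. Its second moment is at most $Ch^4/\sigma^4$.

The Fisher information of $\mathbb P_\vartheta$ is therefore at most
$$I_*=CK\min\{h^2/\sigma^2,\ h^4/\sigma^4\}.$$
By Cauchy–Schwarz, the total variation distance between $\mathbb P_0$ and $\mathbb P_\vartheta$ is at most $\vartheta\sqrt{I_*}/2$. Take $\vartheta=\min\{\vartheta_0,I_*^{-1/2}\}$. The two laws then share at least half of their mass, while $|\theta^\vartheta-\theta^0|\ge c\vartheta$. Every estimate is at distance at least $c\vartheta/2$ from one of the two parameters. So one of the two mixture risks is at least $c\vartheta^2$; this is Le Cam's two-point argument. A mixture risk is at most the supremum over scenes. ∎

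### Proof of Theorem 4

We may assume that the stops are interior to $\Omega$ and that Proposition 2(i) holds. We may also assume that $K$ is large, since otherwise the statement is vacuous after enlarging $C$.

Let $\hat x$ solve (4), and put $\xi_k=\hat s^k-s^k$. Let $\varepsilon_k$ be the noise attached to $(z^k,u^k)$. We work on the event $\sum_k|\varepsilon_k|^4\le CK$, whose complement has probability $O(1/K)$.

Comparing costs at $\hat x$ and $x$ gives $\|\bar g(\hat x)-\bar g(x)\|\le2\sigma\|\varepsilon\|$. Since $\kappa\ge\alpha K$, we get $|\hat\theta_{\rm LS}-\theta|\le C\sigma$. For small $\sigma$, the estimate is thus interior to $\Theta$. Let $\Delta$ be its exponential coordinate about $\theta$.

*Step 1: the trajectory error is small in fourth mean.* We use a discrete form of Widman's hole-filling argument [20]. Fix $k$ and put
$$E_l=\sum_{|j-k|\le l}|\xi_j|^2,\qquad Y_l=\sigma^2\sum_{|j-k|\le l}(1+|\varepsilon_j|^2),$$
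with $j$ restricted to $1,\dots,K$. Replace $\hat s^j$ by $s^j$ for $|j-k|\le l$, and keep everything else.

Before the replacement, the affected cost terms total at least $cE_l-CY_l$, because a source is a Lipschitz function of its measurements. Afterwards they total at most $CY_{l+1}+C(E_{l+1}-E_l)$. Global optimality therefore gives $E_l\le\gamma(E_{l+1}+Y_{l+1})$ for a constant $\gamma<1$. Iterating,
$$|\xi_k|^2\le C\sigma^2\sum_j\gamma^{|j-k|}(1+|\varepsilon_j|^2).$$
Young's convolution inequality gives $\sum_k|\xi_k|^4\le CK\sigma^4$. Set $\chi_k=\sigma+\sum_{|j-k|\le1}(\sigma|\varepsilon_j|+|\xi_j|)$. By Hölder's inequality,
$$\sum_k\chi_k^j\le CK\sigma^j\qquad(j=1,\dots,4). \tag{17}$$

*Step 2: the upper bound.* The matrix $B^{\mathrm T}B$ is block tridiagonal with spectrum in $[c,C]$. Its Neumann series shows that the blocks of its inverse decay exponentially away from the diagonal. For a fixed direction $v$ in the array parameters, put
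$$\psi=(B^{\mathrm T}B)^{-1}B^{\mathrm T}Gv,\qquad f=Gv-B\psi=(I-\Pi)Gv,\qquad V=[v;-\psi].$$
These vectors have bounded entries.

The residual $\hat e=\sigma\varepsilon+\bar g(x)-\bar g(\hat x)$ has blocks $O(\chi_k)$. Stationarity gives $G(\hat x)^{\mathrm T}\hat e=0$. The $k$-th block of $B(\hat x)^{\mathrm T}\hat e$ also vanishes unless $\hat s^k\in\partial\Omega$, in which case $\chi_k\ge c$. That block is therefore always $O(\min\{\chi_k^2,\chi_k^3\})$. By (17),
$$\langle\bar g'(\hat x)V,\hat e\rangle=O(K\sigma^3). \tag{18}$$

Blockwise, $\bar g'(\hat x)V=f+O(\chi_k)$ and $\hat e=\sigma\varepsilon-G\Delta-B\xi+O(\chi_k^2)$. Since $f^{\mathrm T}B=0$, equation (18) gives
$$v^{\mathrm T}\mathcal I\Delta=\sigma\langle f,\varepsilon\rangle+O(K\sigma^2).$$
Except with probability $C/(\sigma^2K)$, we have $|\langle f,\varepsilon\rangle|\le\sigma K$ for all $v$ in an orthonormal basis. Since $\mathcal I\succeq\alpha KI$, we conclude that $|\Delta|\le C\sigma^2$.

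*Step 3: the bias.* The blocks of $B^{\mathrm T}(\sigma\varepsilon-B\xi)$ are now $O(\chi_k^2)$. Put $\xi^\circ=\sigma(B^{\mathrm T}B)^{-1}B^{\mathrm T}\varepsilon$. By (17), $\|\xi-\xi^\circ\|\le C\sigma^2\sqrt K$. Expanding one order further, with $\bar g''$ evaluated at $x$,
$$\bar g'(\hat x)V=f+\bar g''[V,\xi]+O(\chi_k^2),\qquad \hat e=\sigma\varepsilon-G\Delta-B\xi-\tfrac12\bar g''[\xi,\xi]+O(\chi_k^3).$$
Insert these in (18). Replacing $\xi$ by $\xi^\circ$ in the quadratic terms costs $O(K\sigma^3)$ by Cauchy–Schwarz. We obtain
$$\langle f,G\Delta\rangle=\sigma\langle f,\varepsilon\rangle-\tfrac12\langle f,\bar g''[\xi^\circ,\xi^\circ]\rangle+\sigma\langle\bar g''[V,\xi^\circ],(I-\Pi)\varepsilon\rangle+O(K\sigma^3). \tag{19}$$

Under the unconditional law of $\varepsilon$, the vectors $\xi^\circ$ and $(I-\Pi)\varepsilon$ are independent. The sum of the three explicit terms on the right thus has mean $-\frac12\sigma^2\langle f,H\rangle$, where $H=\sigma^{-2}\mathbb E\,\bar g''[\xi^\circ,\xi^\circ]$. This is the curvature term familiar from [6], [7]. The sum has variance at most $C\sigma^2K$, because $\|f\|^2\le CK$ and both quadratic forms have operator norm $O(\sigma^2)$.

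The odometry entries of $H$ vanish. Its block at event $k$ is the source Hessian of the whitened $z^k$, contracted with the $k$-th diagonal block $Z_k$ of $(B^{\mathrm T}B)^{-1}$.

*Step 4: a direction that isolates the poses.* Extend the route periodically to all integers. Give periodic vectors the inner product over one period. Let $G_a$ be the offset columns of $G$. Fix $w$ not parallel to $p_2$, and let $v_0$ be the direction that translates $p_2,\dots,p_N$ by $w$.

Let $f^\circ$ be the component of $Gv_0$ orthogonal to the range of $[B,G_a]$ on periodic vectors. Write $f^\circ=Gv-B\psi^\circ$, where $\psi^\circ$ is periodic and $v$ differs from $v_0$ only in the offsets. We use this $v$ in (19).

The restriction of $\psi^\circ$ to $1,\dots,K$ solves the normal equations for $\psi$, except in the first and last blocks. By exponential decay, $f-f^\circ$ has bounded $\ell^1$ norm. The Neumann series also shows that $Z_k$ approaches its bi-infinite periodic counterpart $Z_k^\circ$ exponentially fast away from the ends. Let $H^\circ$ be formed from the $Z_k^\circ$, and let $\mathfrak b=\langle f^\circ,H^\circ\rangle$ over one period. Then
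$$\langle f,H\rangle=(K/n)\,\mathfrak b+O(1).$$

On each full period, $f^\circ$ has inner product zero with every offset column and $O(1/K)$ with every drift column. Hence $|\langle f,G\Delta\rangle|\le CK|\Delta_{\rm pose}|+C\sigma^2$.

Suppose that $\mathfrak b\ne0$. Chebyshev's inequality in (19) gives, except with probability $C/(\sigma^2K)$,
$$CK|\Delta_{\rm pose}|\ \ge\ \frac{|\mathfrak b|}{4n}K\sigma^2-C\sigma^2-CK\sigma^3 .$$
For large $K$ and small $\sigma$, this is the required lower bound.

*Step 5: $\mathfrak b\neq0$ for almost every route.* Let $\mathcal U\supset\Omega$ be the set of all points satisfying (3) for the fixed $p$. It is the complement of finitely many closed rays in $\mathbb R^3$, so it is open and connected.

On $\mathcal U^n$, the bi-infinite operator $B^{\mathrm T}B$ is invertible and depends analytically on the stops. Let $\mathfrak d$ be the Gram determinant of the periodic matrix $[B,G_a]$. By Cramer's rule, $\mathfrak d\mathfrak b$ extends from $\{\mathfrak d\ne0\}$ to an analytic function on $\mathcal U^n$. It suffices to find one route in $\mathcal U^n$ with $\mathfrak d\mathfrak b\ne0$.

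We move the stops toward array 1. Take $y_k=\tau_k\hat y_k$, where the unit vectors $\hat y_k$ lie on no common plane and none is parallel to any $p_i$. Put $\bar e_i=-p_i/|p_i|$. As all $\tau_k\to0^+$, the Jacobians converge. Before whitening, the limiting TDOA and DOA rows of $B$ for array $i$ at event $k$ are
$$(\bar e_i-\hat y_k)^{\mathrm T},\qquad R_i^{\mathrm T}(I-\bar e_i\bar e_i^{\mathrm T})/|p_i| .$$
These rows have rank three. Hence each $Z_k^\circ$ has a positive definite limit.

The limiting periodic matrix $[B,G_a,Gv_0]$ has full column rank. To see this, suppose $B\psi+G_ao+\lambda Gv_0=0$. The odometry rows make $\psi_k$ a constant vector $\psi$. The TDOA rows then make $\hat y_k^{\mathrm T}\psi$ independent of $k$, so $\psi=0$. The DOA rows of array 2 give $\lambda=0$, and then $o=0$. Consequently $\mathfrak d$ and $f^\circ$ have nonzero limits.

Let $\mathbf 1_k$ be the whitened version of the vector with ones in the TDOA entries of event $k$ and zeros elsewhere. Translating the source together with arrays $2,\dots,N$ changes only the distance to array 1. Therefore
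$$Gv_0+B[w;\dots;w]=-\sum_{k=1}^n(\hat y_k^{\mathrm T}w)\,\mathbf 1_k .$$
The inner product of the left side with $f^\circ$ is $\|f^\circ\|^2$, whose limit is positive. So $\langle f^\circ,\mathbf 1_{k_0}\rangle$ has a nonzero limit for some $k_0$.

The only unbounded second derivative in (1) is that of $-|s|$. Thus the part of $H^\circ$ at event $k$ is
$$-\tau_k^{-1}\operatorname{tr}\big(Z_k^\circ(I-\hat y_k\hat y_k^{\mathrm T})\big)\,\mathbf 1_k+O(1),$$
and the trace has a positive limit. Choose $\tau_{k_0}=\tau^2$ and $\tau_k=\tau$ for $k\neq k_0$. Then $\tau^2\mathfrak b$ has a nonzero limit as $\tau\to0$. Hence $\mathfrak d\mathfrak b$ is not identically zero, and its zero set has measure zero in $\Omega^n$. ∎
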